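# How Much Harder Is Preference Feedback That Helps Only on Average?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online preference learning when the user's feedback is $\alpha$-informative in expectation. With $N$ features and $T$ rounds, the cumulative regret is, up to logarithmic factors,
$$\min\Big\{T,\ \frac{\sqrt T}{\alpha},\ \frac{\sqrt N}{\alpha^{5/4}},\ \frac{N^{2/3}}{\alpha}\Big\}.$$
If every single response is $\alpha$-informative, regret $O(\sqrt N/\alpha)$ is known to be attainable. The two feedback models are therefore polynomially separated, although the Preference Perceptron has the same guarantee in both. The lower bound comes from a user who improves every prediction on average while revealing nothing about the parameters that cause the regret. The matching upper bound improves the $1/\alpha^2$ dependence implied by earlier work.

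## 1 Introduction

In the preference learning model of Shivaswamy and Joachims [10], a system presents an object and the user answers with a better one. Real users often provide something weaker. Consider two cases:

**Ranked lists:** Promoting the clicked results usually improves a ranking, but a misleading title can attract a click that makes it worse.

**Edited output:** A user who revises a translation tends to improve it, yet a particular revision may introduce an error.

In both cases the response is better than the prediction only on average. This relaxation was proposed in [10] as the first extension of the model and was analyzed in [11]. The Preference Perceptron has cumulative regret $O(\sqrt T/\alpha)$ whether the user closes an $\alpha$ fraction of the utility gap always or in expectation. We ask how far this guarantee can be improved in the second case.

Much is known about the first case. The $\Omega(\sqrt T)$ lower bound of [11] uses optimal feedback in dimension $T$. In dimension $N$, optimal feedback permits regret $O(N\log T)$ [5, 9], then $O(N)$ [3], and finally the optimal $O(\sqrt N)$ [7]. The $O(\sqrt N)$ algorithm of Gupta et al. [6] only needs each response to be at least as good as the prediction, so it has regret $O(\sqrt N/\alpha)$ when every response is $\alpha$-informative. Closest to our work is the small-loss bound of Sakaue [8], which tolerates harmful responses and implies regret $O(\sqrt N/\alpha^2)$ in our setting. That paper also proves an inverse-square dependence on the bias to be optimal for contextual search with flipped comparisons. These results suggest two candidate answers, $\sqrt N/\alpha$ and $\sqrt N/\alpha^2$. We show that neither is correct.

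Below we state the model, construct a user who forces larger regret than the first candidate, and show that this user is essentially the worst possible.

## 2 Expected Feedback Model

In round $t$ the algorithm sees a context $x_t$, presents an object $y_t$, and receives an object $\bar y_t$. Utility is linear, $U(x,y)=w^{*\top}\phi(x,y)$, where $w^*\in\mathbb R^N$ is unknown. We normalize so that $\|w^*\|\le1$ and $\|\phi(x,y)\|\le1$. With $y_t^*$ a best object for $x_t$, the regret in round $t$ is
$$r_t=U(x_t,y_t^*)-U(x_t,y_t).$$
We study $\sum_t r_t$, which is $T$ times the average regret of [10].

An *instance* consists of $w^*$, the feature map, and randomized rules that generate contexts and feedback. As in the analysis of [10], contexts may depend on the past. Following [11], feedback is *expected $\alpha$-informative*, for $\alpha\in(0,1]$, if
$$\mathbb E_t\big[U(x_t,\bar y_t)-U(x_t,y_t)\big]\ \ge\ \alpha r_t-\xi_t \tag{1}$$
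for every history and every presented object. Here $\mathbb E_t$ conditions on everything that precedes the feedback, including $w^*$ and $y_t$. The slack $\xi_t\ge0$ is determined by the same information.

Let $\mathcal R(T,N,\alpha)$ be the infimum over randomized algorithms of the supremum of $\mathbb E\sum_{t\le T}r_t$ over instances with zero slack. The trivial bound and the Preference Perceptron [11] give
$$\mathcal R(T,N,\alpha)\le 2\min\{T,\sqrt T/\alpha\}. \tag{2}$$

For comparison, let $X_t$ be the utility difference inside (1). Theorem 1 of [8] gives an algorithm with $\sum_tX_t=O\big(\sqrt N+N^{1/4}(\sum_t\max\{-X_t,0\})^{1/2}\big)$. With zero slack, $X_t\le r_t$ and $\mathbb E_tX_t\ge0$ imply $\mathbb E_t\max\{-X_t,0\}\le r_t$. This yields the bound $O(\sqrt N/\alpha^2)$ quoted above.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
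$$\Gamma(N,\alpha)=\min\Big\{\frac{\sqrt N}{\alpha^{5/4}},\ \frac{N^{2/3}}{\alpha}\Big\}.$$

## 3 Lower Bound

Fix an integer $q\ge2$ and set
$$\theta=1/q,\qquad \eta=\theta^2/600,\qquad \sigma=\eta\theta,\qquad m=4q^6+4.$$
The instance is built from independent *blocks*. A block hides a uniformly random angle $a$ and an independent vector $b\sim\mathcal N(0,I_m)$. Its context is a vector $u\in\mathbb R^m$ with $\|u\|^2\le2$. Its objects are pairs $(\psi,s)$ of an angle and a sign.

Write $e(\psi)=(\cos\psi,\sin\psi)$. The weight vector and the features of the block are, respectively,
$$\big(e(a),\ \sigma\, b\otimes e(a+\pi/2)\big)\qquad\text{and}\qquad\big(e(\psi),\ s\,u\otimes e(\psi)\big).$$
The utility of the block is therefore
$$\cos\omega+\sigma s\rho\sin\omega,\qquad\text{where }\ \omega=\psi-a,\quad \rho=u^\top b. \tag{3}$$
Figure 1 specifies the contexts and the feedback. It maintains a matrix $\Sigma$ and a function $\mu$ from angles to $\mathbb R^m$.

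> Start with $\Sigma=I_m$ and $\mu\equiv0$. For $t=1,\dots,q^8$:
>
> 1. By a fixed rule depending only on $(\mu,\Sigma)$, choose $u$ with $u^\top\Sigma u=1$, $\|u\|^2\le2$, and $u^\top\mu(a')=0$ for all angles $a'$.
> 2. Receive $(\psi,s)$. Define $v(a')=(1,\ \sin(\psi-a'),\ \cos(\psi-a'))^\top$.
> 3. Draw $Z\sim\mathcal N\big(\theta\rho\,v(a),\ I_3-\theta^2v(a)v(a)^\top\big)$.
> 4. Return $(\psi-s\eta Z_1,\ \operatorname{sgn}Z_2)$.
> 5. Set $\mu(a')\leftarrow\mu(a')+\theta\,(v(a')^\top Z)\,\Sigma u$ for all $a'$. Then set $\Sigma\leftarrow\Sigma-2\theta^2\Sigma uu^\top\Sigma$.
>
> **Figure 1:** The user in one block.

**Theorem 1.** *For all $T,N\ge1$ and $\alpha\in(0,1]$, with $\ell=1+\ln\min\{N,1/\alpha\}$,*
$$\mathcal R(T,N,\alpha)\ \ge\ c\,\min\Big\{T,\ \frac{\sqrt T}{\alpha},\ \Gamma(N/\ell,\alpha)\Big\}.$$

The proof is in Appendix A. Informally, the exponents arise as follows.

- The regret comes from the term $\cos\omega$. The choice of $u$ makes $Z$ independent of $a$, so the algorithm never learns where this term is large.
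- The user redraws the sign with a bias of order $\theta$ and gains about $\sigma\theta$. However, discarding the old sign changes the utility by $-\sigma s\rho\sin\omega$, which may be a much larger loss.
- The random rotation repays this change exactly to first order, at a second-order cost of about $\eta^2=\sigma^2/\theta^2$. Balancing cost and gain gives $\sigma\asymp\theta^3$ and $\alpha\asymp\theta^4$.
- The norm constraint allows $m\asymp\theta^{-6}$, and each round reduces the trace of $\Sigma$ by $O(\theta^2)$.

Thus about $\alpha^{-3/2}$ dimensions sustain constant regret per round for about $\alpha^{-2}$ rounds.

## 4 Matching Upper Bound

The construction cannot be improved by more than logarithmic factors.

**Theorem 2.** *For all $T,N\ge1$ and $\alpha\in(0,1]$ there is a randomized algorithm such that, on every instance satisfying (1),*
$$\mathbb E\sum_{t=1}^Tr_t\ \le\ \frac4\alpha\,\mathbb E\sum_{t=1}^T\xi_t+C\ln^5(3NT)\,\Gamma(N,\alpha).$$

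The proof is in Appendix B. The underlying strategy maximizes an estimated utility plus a convex bonus. Feedback that scatters around such a maximizer must also drift systematically. A user who obeys (1) has to compensate for the drift, and doing so reveals information about $w^*$.

The proof uses minimax duality and bounds regret by information gain, a method we take from [2, 12]. Its use of several scales draws on chained mutual information [1], stochastic localization [4], and the multiscale learners of [3, 7]. The resulting algorithm depends on $T$ and $\alpha$, and we make no claim about its running time.

Theorems 1 and 2, together with (2), give the rate stated in the abstract. They have the following consequences, each up to logarithmic factors.

- The guarantee of the Preference Perceptron is optimal exactly when $\alpha^{-2}\le T\le\min\{N/\sqrt\alpha,\ N^{4/3}\}$. For longer horizons the minimax regret stops growing.
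- For $\alpha\le N^{-2/3}$ and long horizons, expected feedback is harder than feedback that is always $\alpha$-informative by a factor of at least $N^{1/6}$.
- The bound $\sqrt N/\alpha^2$ can be improved by a factor of at least $\alpha^{-3/4}$. In fixed dimension, the correct dependence on feedback quality is $1/\alpha$.

## 5 Conclusions

We determined the minimax regret under expected $\alpha$-informative feedback, up to logarithmic factors, for every horizon, dimension and feedback quality. Allowing occasional harmful responses changes the polynomial dependence on the dimension. It remains open to remove the logarithms, to attain the rate efficiently, and to find the rate when the contexts are fixed in advance.

## References

[1] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

[2] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

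[3] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[4] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[5] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

[6] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[7] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

[8] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[9] S. Sakaue, T. Tsuchiya, H. Bao, and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. In *NeurIPS*, 2025.

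[10] P. K. Shivaswamy and T. Joachims. Online learning with preference feedback. arXiv:1111.0712, 2011.

[11] P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. In *ICML*, 2012.

[12] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

## A Proof of Theorem 1

Take $k=\lceil50\ln(16q^8)\rceil$ independent blocks. A context specifies one $u$ per block, and an object specifies one pair $(\psi,s)$ per block. Concatenate the weight vectors, concatenate the features, and divide both by $2\sqrt k$. Then $\|\phi\|^2\le3/4$, and $U$ is one quarter of the average of (3) over the blocks. The dimension is
$$N_q=k(2m+2)\le Cq^6\ln q.$$

We first analyze the *ideal process*, in which every block follows Figure 1. Let $\mathcal H_t$ consist of the algorithm's random seed and all vectors $Z$ drawn before round $t$. It determines $\mu,\Sigma,u,\psi,s$ in every block in round $t$.

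**Lemma 3.** *For every $t\le q^8$, the choice in step 1 is possible. Given $\mathcal H_t$, the pairs $(a,b)$ of different blocks are independent, each $a$ is uniform, and $b$ given $a$ has law $\mathcal N(\mu(a),\Sigma)$.*

**Proof.** We use induction on $t$. The distributional claim holds at $t=1$. Suppose it holds up to round $t$.

By step 5, $\mu(a')$ is a linear combination of $1,\cos a',\sin a'$ with vector coefficients. Its values therefore span at most three dimensions. Also $0\preceq\Sigma\preceq I$, so each update reduces the trace by
$$2\theta^2\|\Sigma u\|^2\le2\theta^2u^\top\Sigma u=2\theta^2.$$
Hence $\operatorname{tr}(I-\Sigma)\le2q^6$, and at most $4q^6$ eigenvalues of $\Sigma$ are below $1/2$. The other eigenvectors span at least four dimensions. Their span contains a nonzero $u$ orthogonal to all values of $\mu$. Scaling it to $u^\top\Sigma u=1$ gives $\|u\|^2\le2$.

Now condition on $\mathcal H_t$ and $a$, and write $v=v(a)$. Since $\|v\|^2=2$ and $\theta\le1/2$, the covariance in step 3 is positive definite. We have $\rho\sim\mathcal N(0,1)$, and $(b,Z)$ is jointly Gaussian with
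$$\mathbb EZ=0,\qquad \operatorname{Cov}Z=\theta^2vv^\top+(I_3-\theta^2vv^\top)=I_3,\qquad \operatorname{Cov}(b,Z)=\theta\Sigma uv^\top.$$
The law of $Z$ does not depend on $a$, so $a$ is still uniform after $Z$ is observed. Gaussian conditioning gives exactly the updates in step 5. Finally, the triples $(a,b,Z)$ of different blocks are independent given $\mathcal H_t$, so independence is preserved. ∎

**Lemma 4.** *There is a random instance in dimension $N_q$ that satisfies (1) with zero slack and parameter $\alpha_q=10^{-6}q^{-4}$, on which every algorithm has $\mathbb Er_t\ge1/16$ for all $t\le q^8$.*

**Proof.** Consider one block, and condition on everything that precedes step 3, including $(a,b)$. We use $\cos(\omega-h)\ge\cos\omega+h\sin\omega-h^2/2$ and $|\sin(\omega-h)-\sin\omega|\le|h|$ with $h=s\eta Z_1$. The block utility of the feedback is at least
$$\cos\omega+s\eta Z_1\sin\omega+\sigma\rho\sin\omega\,\operatorname{sgn}Z_2-\Big(\frac{\eta^2Z_1^2}{2}+\sigma\eta|\rho||Z_1|\Big).$$

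Since $\mathbb E_tZ_1=\theta\rho$ and $\eta\theta=\sigma$, the first two terms have expectation exactly (3).

Since $\sigma\le\eta/2$, the term in parentheses is at most $\eta^2(3Z_1^2+\rho^2)/4$. As $\mathbb E_tZ_1^2\le1+\rho^2$, its expectation is at most $\eta^2(1+\rho^2)$.

For the third term, put $\chi=\rho\sin\omega$. The variable $Z_2$ has mean $\theta\chi$ and variance at most one. With $G$ standard normal,
$$\chi\,\mathbb E_t\operatorname{sgn}Z_2\ \ge\ |\chi|\Pr(|G|\le\theta|\chi|)\ \ge\ \frac\theta6\,\mathbf 1\{|\chi|\ge1/2\}.$$
Thus the expected gain in the block is at least
$$\eta\theta^2\Big(\frac16\mathbf 1\{|\chi|\ge1/2\}-\frac{1+\rho^2}{600}\Big). \tag{4}$$

Call a round *good* if at least $k/10$ blocks have $|\chi|\ge1/2$ and the average of $\rho^2$ over the blocks is at most $4$. This is decided before the feedback is drawn. In a good round, (4) shows that the expected gain in $U$ is at least
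$$\frac{\eta\theta^2}{4}\Big(\frac1{60}-\frac5{600}\Big)=\frac{\theta^4}{288000}\ \ge\ 2\alpha_q\ \ge\ \alpha_qr_t,$$
provided $\|w^*\|\le1$.

The actual instance differs from the ideal process in two ways. If $\|w^*\|>1$, it uses $w^*=0$ instead. From the first round that is not good, it keeps the context fixed and returns an optimal object. This instance always satisfies (1) with zero slack.

We bound the probability of either change in the ideal process. By Lemma 3, given $\mathcal H_t$ the pairs $(\omega,\rho)$ are independent across blocks, with $\omega$ uniform and $\rho$ an independent standard normal. Therefore
$$\Pr(|\chi|\ge1/2)\ge\Pr(|\sin\omega|\ge1/2)\Pr(|\rho|\ge1)\ge1/5.$$
By Hoeffding's inequality, the first condition for a good round fails with probability at most $e^{-k/50}$. Since $\mathbb Ee^{\rho^2/4}=\sqrt2$, the second fails with probability at most $(\sqrt2/e)^k\le e^{-k/50}$. So all $q^8$ rounds are good except with probability $2q^8e^{-k/50}\le1/8$. Markov's inequality gives $\Pr(\|w^*\|>1)\le\sigma^2m/3\le1/8$.

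Choosing $\psi=a$ in every block gives utility $1/4$. In the ideal process, the block utilities of $y_t$ are independent given $\mathcal H_t$, with mean zero and variance at most one. Chebyshev's inequality gives $\Pr(U(x_t,y_t)\ge1/8)\le4/k\le1/4$. Hence in the actual instance $r_t\ge1/8$ with probability at least $1/2$. Since $r_t\ge0$ always, the claim follows. ∎

The statement of Lemma 4 also holds for $q=1$ with $N_1=1$ and $\alpha_1=1$. Take $w^*=\pm1$ at random, features $\pm1$, and optimal feedback.

**Lemma 5.** *If $q,M\ge1$ are integers with $\alpha\le\alpha_q$ and $MN_q\le N$, then*
$$\mathcal R(T,N,\alpha)\ge c\min\Big\{\frac{T}{\sqrt M},\ \frac{\sqrt M\,q^4}{\alpha}\Big\}.$$

**Proof.** As in the coordinate construction of [11], place $M$ independent copies of the instance in orthogonal subspaces and divide their weight vectors by $\sqrt M$. Run them one after another. Each of the first $K=Mq^8$ rounds then has expected regret at least $1/(16\sqrt M)$. Afterwards, give optimal feedback in a fixed context.

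Now slow this instance down. After $y_t$ is presented, toss an independent coin with heads probability $p=\alpha/\alpha_q$. On heads, answer as the instance does and advance it by one round. On tails, return $y_t$ and repeat the context. This feedback satisfies (1) with parameter $\alpha$ and zero slack.

Let $S$ be the number of heads in $T$ rounds. Given all the coins, the rounds with heads form a run of the original instance against some randomized algorithm. Moreover, $r_t$ is independent of the coin of round $t$. Hence
$$p\,\mathbb E\sum_tr_t\ \ge\ \frac{\mathbb E\min\{S,K\}}{16\sqrt M}.$$
Since $\min\{S,K\}\ge K(1-(1-1/K)^S)$, we have
$$\mathbb E\min\{S,K\}\ge K(1-e^{-pT/K})\ge\tfrac12\min\{pT,K\}.$$
Substituting $p$ and $K$ gives the bound on average over the random instance, and hence for some fixed instance. ∎

To finish, let $q$ be the largest integer with $\alpha\le\alpha_q$ and $N_q\le N$. Then $q\le\min\{N,1/\alpha\}$, so both $N_q$ and $N_{q+1}$ are at most $Cq^6\ell$. One of the two conditions fails for $q+1$.

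If $N_{q+1}>N$, then $q^4\ge c(N/\ell)^{2/3}$. Lemma 5 with $M=1$ gives
$$\mathcal R\ge c\min\{T,\ (N/\ell)^{2/3}/\alpha\}.$$

If $\alpha>\alpha_{q+1}$, then $c/\alpha\le q^4\le1/\alpha$, and so $\lfloor N/N_q\rfloor\ge N/(2N_q)\ge c\alpha^{3/2}N/\ell$. Lemma 5 with $M=\min\{\lfloor N/N_q\rfloor,\lceil\alpha^2T\rceil\}$ gives
$$\mathcal R\ge c\min\{T,\ \sqrt T/\alpha,\ \sqrt{N/\ell}\,\alpha^{-5/4}\}.$$
Either bound implies the theorem. ∎

## B Proof of Theorem 2

The auxiliary notation here is independent of Appendix A.

### B.1 Reduction to a known prior

Fix a $1/T$-net of the unit ball, contained in the ball, with at most $(3T)^N$ points. Round $w^*$ and all feature vectors to it. Write $w$ for the rounded weight vector and $S_t$ for the set of rounded features available in round $t$. Let $z_t,\bar z_t\in S_t$ be the rounded prediction and feedback, and define
$$\operatorname{gap}(v,z)=\max_{z'\in S_t}v^\top(z'-z).$$
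Rounding changes each utility by at most $2/T$, so
$$r_t\le\operatorname{gap}(w,z_t)+\frac4T,\qquad \mathbb E_t\,w^\top(\bar z_t-z_t)\ge\alpha\operatorname{gap}(w,z_t)-\xi_t-\frac8T. \tag{5}$$

Consider deterministic strategies that choose $z_t$ from the rounded history $(S_1,\bar z_1,\dots,S_t)$ and present, by a fixed rule, an object that rounds to it. There are finitely many such strategies. We may assume $\xi_t\le4$, so the payoff $\mathbb E\sum_t(r_t-4\xi_t/\alpha)$ is bounded.

Apply the minimax theorem to the convex hull of the payoff vectors of all instances. It then suffices to find, for each finite mixture of instances, one strategy with payoff at most $C\ln^5(3NT)\Gamma(N,\alpha)$. Fix such a mixture, so that $w$ is now random.

### B.2 Scales and the strategy

Let $n\ge1$ be the smallest integer with $4^n\ge N\ln(3T)$, and set
$$L=4\ln(3NT),\qquad \delta=e^{-L/2},\qquad\gamma=2^{-10}L^{-2}.$$
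Then $n+2\le L$, $4^n\le NL$ and $\delta\le1/T$.

Let $s\in\{0,\dots,n\}$ be the largest integer such that $16^{s-n}\le\alpha$ or $2^{2n-3s}\ge2$. The value $0$ satisfies the second condition. Define
$$\kappa=2^{2n-s},\qquad c_j=4^j/\kappa,\qquad\varepsilon=1/c_s=2^{2n-3s}.$$
Either $s=n$, or $s+1$ violates both conditions. In each case,
$$2^n\le\kappa\le3\min\{2^n\alpha^{-1/4},\,2^{4n/3}\}\le3L\alpha\,\Gamma(N,\alpha),\qquad \varepsilon\le16,\qquad\kappa\varepsilon\ge1. \tag{6}$$
By the definition of $s$, we also have $\kappa\varepsilon\ge1/\alpha$ or $\varepsilon\ge2$.

Let $G_1,\dots,G_{n-1}$ be standard Gaussian vectors, independent of each other and of the whole interaction. Put $Y_j=w+2^{-j}G_j$ for $j<n$, and $Y_n=w$. Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_j$, with $\mathcal F_0$ trivial.

Fix a round and condition on its rounded history, including $S_t$. Until Section B.4, all probabilities and expectations are conditional on this history. Define
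$$m_j=\mathbb E[w\mid\mathcal F_j],\qquad D_j=m_j-m_{j-1},\qquad h_j(z')=\exp(-\operatorname{gap}(m_j,z')/\varepsilon).$$
The strategy presents a point $z\in S_t$ that maximizes
$$\Psi(z')=m_0^\top z'+\frac{\varepsilon}{2L}\sum_{j=0}^s\mathbb E\,h_j(z')^2+\frac\gamma2\sum_{j=s+1}^nc_j\,\mathbb E(D_j^\top z')^2.$$
This score depends only on $S_t$ and the posterior law of $w$. It therefore defines, round by round, a strategy of the allowed kind.

### B.3 One round

Let $g=\bar z-z$, where $\bar z$ is the rounded feedback. Let $P$ be the joint law of $g$ and $(Y_1,\dots,Y_n)$, and let $Q$ be the product of these two marginals. With $I(\cdot\,;\cdot)$ denoting mutual information, put
$$r=\mathbb E\operatorname{gap}(w,z),\qquad J_j=I(g;Y_1,\dots,Y_j),\qquad J=\sum_{j=1}^nJ_j/c_j,$$
and $J_0=0$.

**Lemma 6.** $\ \alpha r\le4\,\mathbb E\xi_t+CL^3J+CL/T$.

**Proof.** Abbreviate $h_j=h_j(z)$, and write
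$$A_j=m_j^\top g,\qquad\Delta_j=D_j^\top g,\qquad H_j=\varepsilon\big(h_j(\bar z)-h_j\big)=\varepsilon h_j(e^{A_j/\varepsilon}-1).$$
Note that $|H_j|\le\varepsilon$ and $A_j\le H_j/h_j$.

*Step 1: Tail bounds.* Let $B_j$ be the event $\operatorname{gap}(m_j,z)>\varepsilon$. Since the gap is convex in its first argument, the inequalities of Jensen and Markov give $Q(B_j)\le r/\varepsilon$. If $\varepsilon\ge2$, the event is empty, and otherwise $\kappa\varepsilon\ge1/\alpha$. In either case
$$Q(B_j)/\kappa\le\alpha r. \tag{7}$$

For a fixed $v$ with $\|v\|\le2$, put $\zeta_j(v)=2^jD_j^\top v/16$, so that $c_j(D_j^\top v)^2=256\,\zeta_j(v)^2/\kappa$. We have $|\zeta_1(v)|\le1/2$. For $j\ge2$, the identity $w=Y_{j-1}-2^{1-j}G_{j-1}$ gives
$$\zeta_j(v)=\tfrac18\big(\mathbb E[G_{j-1}^\top v\mid\mathcal F_{j-1}]-\mathbb E[G_{j-1}^\top v\mid\mathcal F_j]\big).$$
By convexity, $\mathbb Ee^{\zeta_j(v)^2}\le\mathbb Ee^{(G_{j-1}^\top v)^2/16}\le\sqrt2$.

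Under $Q$, the vector $g$ is independent of $D_j$. Hence for $\zeta=\zeta_j(z)$ or $\zeta=\zeta_j(g)$, and for every event $E$,
$$\mathbb E_Q\big[e^{\zeta^2/2}\mathbf 1\{\zeta^2>L\}\big]\le2\delta,\qquad\mathbb E_Q[\zeta^2\mathbf 1_E]\le L\,Q(E)+2\delta. \tag{8}$$

*Step 2: Reweighting the feedback condition.* For $j>s$, define
$$\lambda_j=\gamma c_j(D_j^\top z)\,\mathbf 1\{\zeta_j(z)^2\le L\}\,\mathbf 1_{B_s^c}.$$
Then
$$|\lambda_j|\le\frac{16\gamma\sqrt L\,2^j}{\kappa}\le\frac{2^{j-n}\,2^{s-n}}{64L}. \tag{9}$$
Outside $B_s$ we have $h_s^2\ge e^{-2}$. So $h_s^2/L+\sum_{j>s}\lambda_j\ge0$ everywhere, and the weight
$$\Lambda=1+\frac1L\sum_{j=0}^sh_j^2+\sum_{j>s}\lambda_j$$
lies in $[1,2]$. It depends only on $w$ and the auxiliary Gaussians, which do not affect the user. Multiplying the second inequality of (5) by $\Lambda$ and averaging gives
$$\mathbb E_P[\Lambda\,w^\top g]\ge\alpha r-2\,\mathbb E\xi_t-16/T. \tag{10}$$

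For every $j$, we have $w^\top g=A_j+\sum_{l>j}\Delta_l$. Use this expansion at level $0$ for the constant in $\Lambda$, at level $j$ for the term $h_j^2/L$, and at level $s$ for all the $\lambda$ terms. In the last two groups, each $A_j$ has a nonnegative total coefficient, so we may replace it by $H_j/h_j$. This gives $\Lambda\,w^\top g\le F$, where
$$F=A_0+\frac1L\sum_{j=0}^sh_jH_j+\sum_{l=1}^n\nu_l\Delta_l+\sum_{j>s}\lambda_j\Big(\frac{H_s}{h_s}+\sum_{l>s}\Delta_l\Big). \tag{11}$$
Here $\nu_l=1+L^{-1}\sum_{j\le\min\{s,l-1\}}h_j^2$ is $\mathcal F_{l-1}$-measurable and lies in $[1,2]$.

*Step 3: The mean of $F$ under $Q$.* Let
$$V=\sum_{j=0}^s\frac{\mathbb E_QH_j^2}{\varepsilon}+\sum_{j>s}c_j\,\mathbb E_Q\Delta_j^2.$$
Expand the squares in $\Psi(\bar z)-\Psi(z)\le0$ and average over $\bar z$. Since $\gamma\le1/L$,
$$\mathbb E_Q\Big[A_0+\frac1L\sum_{j=0}^sh_jH_j+\gamma\sum_{j>s}c_j(D_j^\top z)\Delta_j\Big]\le-\frac\gamma2V. \tag{12}$$
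Under $Q$, the $D_l$ remain martingale differences when $g$ is given. In particular, $\mathbb E_Q[\nu_l\Delta_l]=0$.

Consider the $j$th term of the last sum in (11). Outside $B_s$, the expression in parentheses has absolute value at most $e\varepsilon+4\le48$. Also $\gamma c_j|D_j^\top z|\le|\zeta_j(z)|$. By (8), dropping the indicator $\mathbf 1\{\zeta_j(z)^2\le L\}$ changes the mean of this term by at most $C\delta$.

Once it is dropped, orthogonality of martingale differences leaves only $\gamma c_j\mathbb E_Q[(D_j^\top z)\Delta_j\mathbf 1_{B_s^c}]$. By (7) and (8), dropping the remaining indicator costs at most
$$\frac{128\gamma}{\kappa}\,\mathbb E_Q\big[(\zeta_j(z)^2+\zeta_j(g)^2)\mathbf 1_{B_s}\big]\le256\gamma L\alpha r+\delta=\frac{\alpha r}{4L}+\delta.$$
Summing over $j$ and using (12), we obtain
$$\mathbb E_QF\le-\frac\gamma2V+\frac{\alpha r}{4}+CL\delta. \tag{13}$$

*Step 4: Changing the measure.* Write $\|f\|_*^2=\mathbb E_Pf^2+\mathbb E_Qf^2$ and
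$$W=\sum_{j=0}^s\frac{\|H_j\|_*^2}{\varepsilon}+\sum_{l=1}^nc_l\|\Delta_l\|_*^2.$$
If $f$ is a function of $(g,Y_1,\dots,Y_j)$, then
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2J_j}\,\|f\|_*. \tag{14}$$
To see this, factor the difference of the two densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Then apply Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)=J_j$.

We apply (14) to the terms of (11).

- The term $A_0$ has the same mean under $P$ and $Q$.
- For $j\le s$ we have $\varepsilon\le1/c_j$. By Cauchy–Schwarz over $j$, the terms $h_jH_j/L$ contribute at most $\sqrt{2JW}$.
- In the same way, the terms $\nu_l\Delta_l$ contribute at most $2\sqrt{2JW}$.
- In the last sum, use $J_i\le c_nJ$ for all $i$, together with $\|H_s\|_*^2\le\varepsilon W$ and $\|\Delta_l\|_*^2\le\varepsilon W$ for $l>s$. Since $\sqrt{c_n\varepsilon}=2^{n-s}$, inequality (9) bounds the contribution of each product containing $\lambda_j$ by $e\,2^{j-n}\sqrt{2JW}/(64L)$. There are at most $L$ such products for each $j$, so the total is at most $\sqrt{JW}$.

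Hence
$$\mathbb E_PF-\mathbb E_QF\le6\sqrt{JW}. \tag{15}$$

*Step 5: Bounding $W$.* For $f$ as in (14), the variational formula for relative entropy gives $\mathbb E_Pf\le J_j+\mathbb E_Q(e^f-1)$. Apply it to $f=H_j^2/\varepsilon^2$ and to $f=\zeta_l(g)^2/L$. Using $e^f-1\le2f$ on $[0,1]$, and (8) where $\zeta_l(g)^2>L$, we get
$$\frac{\mathbb E_PH_j^2}{\varepsilon}\le\varepsilon J_j+\frac{2\,\mathbb E_QH_j^2}{\varepsilon},\qquad c_l\,\mathbb E_P\Delta_l^2\le\frac{256L}{\kappa}(J_l+2\delta)+2c_l\,\mathbb E_Q\Delta_l^2.$$
Since $c_l\le\kappa$ by (6), it follows that
$$W\le3V+3\sum_{l=1}^sc_l\,\mathbb E_Q\Delta_l^2+CLJ+CL^2\delta. \tag{16}$$

To bound the remaining sum, let $E_j=B_j\cup\{|A_j|>\varepsilon\}$ for $j\le s$. Outside $B_j$,
$$|H_j|\ge e^{-1}(1-e^{-1})\min\{|A_j|,\varepsilon\}\ge\tfrac15\min\{|A_j|,\varepsilon\}.$$
With (7), Markov's inequality and $\kappa\varepsilon\ge1$, this gives
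$$Q(E_j)/\kappa\le\alpha r+25\,\mathbb E_QH_j^2/\varepsilon.$$

Let $1\le l\le s$. Outside $E_l\cup E_{l-1}$, the identity $\Delta_l=A_l-A_{l-1}$ and the bound $c_l\le1/\varepsilon$ give $c_l\Delta_l^2\le50(H_l^2+H_{l-1}^2)/\varepsilon$. On $E_l\cup E_{l-1}$ we apply (8). Together these yield
$$c_l\,\mathbb E_Q\Delta_l^2\le CL\Big(\alpha r+\frac{\mathbb E_Q(H_l^2+H_{l-1}^2)}{\varepsilon}\Big)+C\delta.$$
Substituting into (16),
$$W\le C\big(LV+LJ+L^2\alpha r+L^2\delta\big). \tag{17}$$

*Step 6: Combining the bounds.* For any $c'>0$, we have $6\sqrt{JW}\le c'L^{-3}W+9L^3J/c'$. By (17), a sufficiently small absolute constant $c'$ makes the right side at most
$$\frac\gamma2V+\frac{\alpha r}4+CL^3J+C\delta.$$
Adding (13) and (15) now gives $\mathbb E_PF\le\alpha r/2+CL^3J+CL\delta$. The lemma follows from $\Lambda\,w^\top g\le F$, inequality (10), and $\delta\le1/T$. ∎

### B.4 Summing over rounds

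Write $J_{t,j}$ for the value of $J_j$ in round $t$. Given $w$, the variables $Y_j$ are independent of the interaction. The chain rule and the data processing inequality give
$$\sum_{t=1}^T\mathbb EJ_{t,j}\le I(w;Y_1,\dots,Y_j)\le4^j.$$
For $j<n$, the last inequality follows by comparing each $Y_i$ with $\mathcal N(0,4^{-i}I_N)$, which bounds the information by $\sum_{i\le j}4^i\,\mathbb E\|w\|^2/2$. For $j=n$, it holds because the entropy of $w$ is at most $N\ln(3T)\le4^n$.

The expected sum of $J$ over all rounds is therefore at most $\sum_j4^j/c_j=n\kappa$. Lemma 6 and (5) yield
$$\mathbb E\sum_tr_t\le\frac4\alpha\,\mathbb E\sum_t\xi_t+\frac{CL^4\kappa}{\alpha}.$$
By (6), the last term is at most $CL^5\,\Gamma(N,\alpha)$. This is the payoff bound required in Section B.1, and the theorem follows. ∎
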